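# The Optimal Tradeoff between Fat-Shattering and Approximation Error

Claude

*Autonomous unpublished manuscript*

## Abstract

Bartlett and Williamson showed that a hypothesis class that approximates a rich class of targets in $L_p$ must have a large fat-shattering function, and hence a large sample complexity. We determine the optimal form of their theorem. Suppose the targets shatter $m$ sets of measure $\Delta$ with margin $\alpha$. A class that shatters no point with margin $\gamma<\alpha$ may have $p$-th power error $m\Delta(\alpha-\gamma)^p$. We show that a class that removes a fraction $\tau$ of this error must $\gamma$-shatter a number of points of order
$$m\,\frac{\tau(\tau+q)}{\ln(e+q/\tau)},\qquad q=1-1/p .$$
The constant is absolute, and a construction matches the bound for all values of the parameters, up to an additive $O(\ln m)$. We also prove a rate-distortion inequality that gives the exact leading constant as $\tau\to1$ and, for every $p>1$, as $\tau\to0$. As an example, we find the cost of improving on the trivial approximation of a Lipschitz class.

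## 1 Introduction

The choice of a hypothesis class is a compromise. The class should come close to every target function we expect to meet, and it should be possible to select a good member from a modest sample. The first requirement is measured by the approximation error. The second is governed by the fat-shattering function, which counts the points at which the hypotheses can vary independently by a given margin.

Bartlett and Williamson [5] proved that these requirements conflict. If the targets can vary independently on $m$ sets, then a class that approximates them well in $L_p$ shatters about $m/\log^2 m$ points. Besides the logarithms, their theorem loses a factor of twelve in the margin. It also requires the total error to be less than the cost of failing on just one of the $m$ sets.

Later work reduces these losses in several ways. Maiorov and Ratsaby [10] and Siegel [13] obtained the right rates for Sobolev classes in terms of the pseudo-dimension or VC dimension. Achour, Foucault, Gerchinovitz and Malgouyres [1] treated general targets through packing numbers. Their method loses logarithms and constant factors in the margin, even with the entropy bound of Mendelson and Vershynin [11].

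The closest results are those that work at the exact margin, beginning with Long [9] and continuing in [2]. Alon, Hanneke, Moran and Waknine [4] obtained the optimal rate of uniform convergence at that margin. Zou [15] proved an $O(\sqrt{d/m})$ Rademacher bound for partial concept classes of VC dimension $d$. In the notation of the abstract, these results readily give a lower bound of order $m\tau^2$. That is our lower bound when $p=1$, and we do not claim this case as new.

For every $p>1$, however, $m\tau^2$ is the wrong order. The right one is $m\tau/\ln(1/\tau)$, and the logarithm is necessary. We find the leading constant, and we describe the transition between the two orders uniformly in $p$. A direct union bound over the covers of [4] does not give this, since their entropy involves the square or the cube of a logarithm. Instead we compare the hypotheses with independent random thresholds whose distribution is adapted to the loss.

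Section 2 fixes notation. Section 3 gives the tradeoff and its converse, and Section 4 applies both to Lipschitz spaces. Section 5 lists what remains open. The longer proofs of lemmas are in the appendix.

## 2 Definitions and Notation

Let $X=[0,1]^n$, with Lebesgue measure. The target class $K$ and the hypothesis class $F$ are nonempty sets of measurable functions from $X$ to $[0,1]$. The letters $c$ and $C$ denote positive constants, which are absolute unless we say otherwise. We write $[m]=\{1,\dots,m\}$, and $\mathbf E_s$ for the average over $s\in\{-1,1\}^m$. We put $\binom m{\le d}=\sum_{i\le d}\binom mi$, which is at most $(em/d)^d$ for $1\le d\le m$.

**Definition 1 (Fat-Shattering Function)** *Points $x_1,\dots,x_d$ are $\gamma$-shattered by $F$ if there are reals $r_1,\dots,r_d$ such that, for each $s\in\{-1,1\}^d$, some $f\in F$ has $s_i(f(x_i)-r_i)\ge\gamma$ for all $i$. The supremum of such $d$ is $\mathrm{fat}_F(\gamma)$.*

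Learning with $F$ to within $\epsilon$ of the best expected absolute error takes $\Omega(\mathrm{fat}_F(65\epsilon)/\log(1/\epsilon))$ examples [5, Theorem 3]. So lower bounds on $\mathrm{fat}_F$ give lower bounds on sample complexity.

### Approximation error

**Definition 2** *For real $p\ge1$, the **approximation error** of $F$ with respect to $K$ is*
$$D_p(K,F)=\sup_{t\in K}\inf_{f\in F}\|t-f\|_p .$$

Throughout, $1\le p<\infty$, $q=1-1/p$, and
$$\psi_p(\tau)=\frac{\tau(\tau+q)}{\ln(e+q/\tau)},\qquad 0<\tau\le 1 .$$

The exact constants come from the problem of approximating one random sign. For real $u$ and for $a,b\in[-1,1]$, let
$$g(u)=1-\max(1-u,0)^p,\qquad \Gamma(b,a)=\tfrac{1+b}2\,g(a)+\tfrac{1-b}2\,g(-a).$$
If a sign $\sigma$ has mean $b$, then $\mathbf E|\sigma-a|^p=1-\Gamma(b,a)$. For $0\le b\le1$, let
$$G_p(b)=\max_{0\le a\le1}\Gamma(b,a),\qquad I(b)=\tfrac{1+b}2\ln(1+b)+\tfrac{1-b}2\ln(1-b),$$
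and define
$$\Lambda_p(\beta)=\max_{0\le b\le1}\big(\beta G_p(b)-I(b)\big),\qquad R_p(\tau)=\sup_{\beta>0}\big(\beta\tau-\Lambda_p(\beta)\big),\qquad \kappa_p=\inf_{0<b\le1}\frac{I(b)}{G_p(b)} .$$
The function $R_p(\tau)$ is the dual form of Shannon's rate-distortion function [7] for a fair sign, at $p$-th power distortion $1-\tau$. For example, $R_1(\tau)=I(\tau)$ and $R_2(\tau)=I(\sqrt\tau)$. We need only the following facts, which are proved in the appendix.

**Lemma 3** *Let $\beta>0$ and $0<b,\tau\le1$.*

1. $\Lambda_p(\beta)=\max_{0\le a\le1}\ln\frac12\big(e^{\beta g(a)}+e^{\beta g(-a)}\big)$.
2. $b^2/(4(b+q))\le G_p(b)\le b$. *Hence $\Lambda_p(\beta)\le\beta^2/2$ and $R_p(\tau)\ge I(\tau)$.*
3. *$\Lambda_p(\beta)=0$ if and only if $\beta\le\kappa_p$. Hence $R_p(\tau)\ge\kappa_p\tau$.*
4. *$\kappa_p=q$ for $1\le p\le3$, and $\kappa_p\ge2/3$ for $p>3$.*

## 3 Results

We measure the richness of the targets as in [5].

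**Definition 4 (Setwise Fat-Shattering Function)** *Let $\mathrm{fat}_{K,\Delta}(\alpha)$ be the largest $m$ for which there are translates $S_1,\dots,S_m\subset X$ of a set of measure $\Delta$, and reals $r_1,\dots,r_m$, with the following property. For each $s\in\{-1,1\}^m$, some $t_s\in K$ has $s_i(t_s(x)-r_i)\ge\alpha$ for all $i$ and all $x\in S_i$.*

For $\alpha>0$ such sets are disjoint, so $m\Delta\le1$. Our lower bounds never use the fact that they are translates.

With $m=\mathrm{fat}_{K,\Delta}(12\gamma)$, Theorem 6(b) of [5] states that
$$D_p(K,F)\le2\Delta^{1/p}\gamma\quad\text{implies}\quad \mathrm{fat}_F(\gamma)\ge\frac{m-4}{\log_2^2(4m/\gamma^2)} .$$
Our main result replaces this as follows.

**Theorem 5** *Let $m\ge1$, $\Delta>0$, $0<\gamma<\alpha$ and $0<\tau\le1$. Suppose that*
$$\mathrm{fat}_{K,\Delta}(\alpha)\ge m\qquad\text{and}\qquad D_p(K,F)^p\le(1-\tau)\,m\Delta\,(\alpha-\gamma)^p. \tag{1}$$
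*Then $d=\mathrm{fat}_F(\gamma)$ satisfies*

**a.** $\displaystyle \ln\binom m{\le d}\ge m\,R_p(\tau)$,

**b.** $d\ge c\,m\,\psi_p(\tau)$.

The hypothesis in [5] is the case $\alpha=12\gamma$ and $1-\tau=(2/11)^p/m$. The next theorem shows that Theorem 5 is optimal.

**Theorem 6** *Let $0<\gamma<\alpha\le1/2$, $0<m\Delta\le1$ and $0<\tau\le1$. Let $d^*$ be the least value of $\mathrm{fat}_F(\gamma)$ over all pairs $K,F$ satisfying (1).*

**a.** $c\,m\,\psi_p(\tau)\le d^*\le C\big(m\,\psi_p(\tau)+\ln 2m\big)$.

**b.** *Fix $p>1$. As $m\to\infty$ and then $\tau\to0$,*
$$d^*=(\kappa_p+o(1))\,\frac{m\tau}{\ln(1/\tau)} .$$
*In particular, the constant is $1-1/p$ for $1<p\le3$.*

**c.** *Fix $p\ge1$. As $m\to\infty$ and then $\tau\to1$ from below, $d^*=(1/2+o(1))\,m$.*

Parts (b) and (c) refer to both the upper and the lower limit of $d^*/m$ as $m\to\infty$. They are uniform in $n,\Delta,\alpha$ and $\gamma$. Part (c) separates finite $p$ from uniform approximation, where error less than $\alpha-\gamma$ plainly forces $\mathrm{fat}_F(\gamma)\ge m$.

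The proof of Theorem 5 uses a counting lemma for partially defined sign vectors.

**Definition 7** *A **selector** assigns a set $A(s)\subset[m]$ to each $s\in\{-1,1\}^m$. A pattern $\sigma\in\{-1,1\}^B$ is **realized** by $s$ if $B\subset A(s)$ and $s|_B=\sigma$. The **dimension** of $A$ is the largest size of a set $B$ on which every pattern is realized by some $s$. For $0<\lambda<1$, let*
$$Z_\lambda(A)=\mathbf E_s\,(1+\lambda)^{|A(s)|}(1-\lambda)^{m-|A(s)|}.$$

This dimension is the VC dimension of the partial concept class $\{s|_{A(s)}\}$, in the sense of [3, 9].

**Lemma 8** *Let $A$ have dimension at most $d\le m$. Then*

1. $Z_\lambda(A)\le\binom m{\le d}$, *and*
2. $\ln Z_\lambda(A)\le Cd\ln(e+\lambda^2m/d)$ *if $d\ge1$.*

Part 2 is an analogue for partial classes of Talagrand's tail bound for VC classes [14]. It is proved in the appendix, together with Part 1.

**Proof (of Theorem 5)** Taking $b=1$ in the definition of $\Lambda_p$ shows that $R_p\le\ln2$. Also $\psi_p\le2$. So we may assume $d<m$.

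Take $S_i$, $r_i$ and $t_s$ from Definition 4, and fix $\tau'<\tau$. For each $s$ choose $f_s\in F$ with $\|f_s-t_s\|_p^p\le(1-\tau')m\Delta(\alpha-\gamma)^p$. For $x\in S_i$ put
$$u_{s,i}(x)=\frac{s_i(f_s(x)-r_i)-\gamma}{\alpha-\gamma}.$$
Then $|f_s(x)-t_s(x)|\ge(\alpha-\gamma)\max(1-u_{s,i}(x),0)$, and so
$$\sum_{i=1}^m\frac1\Delta\int_{S_i}g(u_{s,i}(x))\,dx\ge\tau'm .$$
Average over $s$, and choose $x_i\in S_i$ at which $\mathbf E_s\,g(u_{s,i}(x))$ is at least its mean over $S_i$. Writing $u_{s,i}=u_{s,i}(x_i)$, we have
$$\mathbf E_s\sum_{i=1}^m g(u_{s,i})\ge\tau'm. \tag{2}$$

We now perturb the thresholds at random. Pollard [12] used uniform random thresholds to bound covering numbers; here their distribution depends on the loss. Fix $\beta>0$ and let
$$v(a)=\tanh\big(\beta(g(a)-g(-a))/2\big)\quad(|a|\le1),\qquad \lambda=v(1)=\tanh(2^{p-1}\beta).$$
Extend $v$ by $\lambda$ to the right of $1$ and by $-\lambda$ to the left of $-1$. It is continuous, odd and nondecreasing, so $(1+v/\lambda)/2$ is the distribution function of a symmetric random variable. Let $\xi_1,\dots,\xi_m$ be independent copies of this variable, and define
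$$A_\xi(s)=\{i: s_i\xi_i\le u_{s,i}\}=\big\{i: s_i\big(f_s(x_i)-r_i-(\alpha-\gamma)\xi_i\big)\ge\gamma\big\}.$$
The second expression shows that $A_\xi$ has dimension at most $d$ for every $\xi$. The first gives, by independence and symmetry,
$$\mathbf E_\xi Z_\lambda(A_\xi)=\mathbf E_s\prod_{i=1}^m\big(1-\lambda+2\lambda\Pr(\xi_i\le u_{s,i})\big)=\mathbf E_s\prod_{i=1}^m\big(1+v(u_{s,i})\big).$$
For $|u|\le1$, Part 1 of Lemma 3 gives
$$1+v(u)=\frac{2e^{\beta g(u)}}{e^{\beta g(u)}+e^{\beta g(-u)}}\ge e^{\beta g(u)-\Lambda_p(\beta)} .$$
This lower bound on $1+v(u)$ holds for all real $u$, because $g(u)=g(1)$ for $u>1$ and $g(u)\le g(-1)$ for $u<-1$. Jensen's inequality and (2) now yield
$$\ln\mathbf E_\xi Z_\lambda(A_\xi)\ge m\big(\beta\tau'-\Lambda_p(\beta)\big). \tag{3}$$
Apply Part 1 of Lemma 8, let $\tau'\to\tau$, and take the supremum over $\beta$. This proves (a). Since $R_p(\tau)>0$, it also shows that $d\ge1$.

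For (b), take $\beta=\max(\tau,\min(q,1/2))$, so that $(\tau+q)/3\le\beta\le\tau+q$. Either $\beta=\tau$ or $\beta\le\kappa_p$, and in both cases Lemma 3 gives $\Lambda_p(\beta)\le\beta\tau/2$. Moreover $\lambda\le2\beta$: this is clear if $p\le2$, and otherwise $\beta\ge1/2$. So (3) and Part 2 of Lemma 8 give
$$m\beta\tau/2\le Cd\ln(e+4\beta^2m/d).$$
With $z=\beta^2m/d$ and $y=\beta/\tau\ge1$, this reads $z\le2Cy\ln(e+4z)$, which implies $z\le C'y\ln(e+y)$. Therefore
$$d\ge\frac{m\beta\tau}{C'\ln(e+\beta/\tau)}\ge c\,m\,\psi_p(\tau).\qquad\square$$

For the converse we build hypothesis classes from sets $Y\subset[-1,1]^m$. Let $\dim Y$ be the largest size of a set $B\subset[m]$ for which there are thresholds $r_i$ such that, for each $s\in\{-1,1\}^B$, some $y\in Y$ has $s_i(y_i-r_i)>0$ for all $i\in B$. We say that $Y$ shatters such a set.

Given disjoint measurable sets $S_1,\dots,S_m\subset X$, let $\bar y$ be the function equal to $y_i$ on $S_i$ and to zero elsewhere.

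**Lemma 9** *Let $0<\gamma<\alpha\le1/2$. Let $F_Y$ consist of the measurable $f$ such that, for some $y\in Y$, $|f-1/2-(\alpha-\gamma)\bar y|<\gamma$ everywhere. Then $\mathrm{fat}_{F_Y}(\gamma)\le\dim Y$. If functions $t$ and $\zeta$ satisfy $|t-1/2-(\alpha-\gamma)\zeta|\le\gamma$ everywhere, then*
$$\inf_{f\in F_Y}\|t-f\|_p\le(\alpha-\gamma)\inf_{y\in Y}\|\zeta-\bar y\|_p .$$

**Proof** Members of $F_Y$ take values in $[0,1]$. If $s_j(f(x_j)-r_j)\ge\gamma$, then the corresponding $y$ has $s_j(1/2+(\alpha-\gamma)\bar y(x_j)-r_j)>0$. So $\gamma$-shattered points lie in distinct sets $S_i$, and $Y$ shatters their indices. For the second claim, take
$$f=1/2+(\alpha-\gamma)\bar y+(1-\epsilon)\big(t-1/2-(\alpha-\gamma)\zeta\big)$$
and let $\epsilon\to0$. $\square$

Say that $Y$ **gains $\tau$ on** $w\in[-1,1]^m$ if some $y\in Y$ has $\sum_i\Gamma(w_i,y_i)\ge\tau m$. For a sign vector $w$, this means $\sum_i|w_i-y_i|^p\le(1-\tau)m$. Let $d_0(m,\tau)$ be the least dimension of a set that gains $\tau$ on every sign vector. The following lemma is proved in the appendix.

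**Lemma 10**

1. *For $0<\tau\le2^{-20}$ and every $m$, there is a set $Y$ containing $0$, with $\dim Y\le C(m\psi_p(\tau)+\ln2m)$, that gains $\tau$ on every $w\in[-1,1]^m$ with $\sum_i|w_i|\ge7m/8$.*
2. *For fixed $p>1$, $\limsup_m d_0(m,\tau)/m\le(\kappa_p+o(1))\,\tau/\ln(1/\tau)$ as $\tau\to0$.*
3. *For every $\tau<1$, $\limsup_m d_0(m,\tau)/m\le1/2$.*

**Proof (of Theorem 6)** Let $S_i=[(i-1)\Delta,i\Delta)\times[0,1]^{n-1}$ and $K=\{1/2+\alpha\bar s: s\in\{-1,1\}^m\}$. Lemma 9 with $\zeta=\bar s$ shows that $d^*\le d_0(m,\tau)\le m$. The upper bounds now follow from Lemma 10, together with the fact that $\psi_p(\tau)\ge c$ when $\tau>2^{-20}$.

The lower bound in (a) is Theorem 5(b). Put $\delta=d^*/m$. Theorem 5(a) and Lemma 3 give $\delta\ln(e/\delta)\ge\kappa_p\tau$, which implies the lower bound in (b).

If $\delta\le1/2$, the entropy bound for binomial sums gives $\ln\binom m{\le d^*}\le m(\ln2-I(1-2\delta))$. Hence $I(1-2\delta)\le\ln2-I(\tau)$. The right side tends to zero as $\tau\to1$, which proves the lower bound in (c). $\square$

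With the same $K$ and $Y=\{0\}$, condition (1) holds with $\tau=0$, while $\mathrm{fat}_F(\gamma)=0$. So Theorem 5 covers every error level at which a lower bound is possible.

## 4 Example

The targets used for Theorem 6 were built for the purpose. We now show that $\psi_p$ also governs the Lipschitz classes studied in [5]. In this section $c$ and $C$ may depend on $n$ and $k$, and on nothing else.

**Definition 11** *For an integer $k\ge1$, $\mathrm{Lip}_k(X,M)$ is the set of functions in $C^{k-1}(X,[0,1])$ whose partial derivatives of order $k-1$ are $M$-Lipschitz for the Euclidean norm.*

The class of all $f$ with $|f-1/2|<\gamma$ does not $\gamma$-shatter any point, and it approximates $\mathrm{Lip}_k(X,M)$ with error $1/2-\gamma$. Part (b) below gives the cost of doing better.

**Theorem 12** *Let $K=\mathrm{Lip}_k(X,M)$ with $M\ge1$, and let $0<\gamma<1/2$.*

**(a)** *If $D_p(K,F)\le\epsilon$ and $\gamma+\epsilon\le1/8$, then $\mathrm{fat}_F(\gamma)\ge c\,(M/(\gamma+\epsilon))^{n/k}$.*

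**(b)** *Let $0<\tau\le2^{-21}$. The least value $d$ of $\mathrm{fat}_F(\gamma)$ over all $F$ with $D_p(K,F)^p\le(1-\tau)(1/2-\gamma)^p$ satisfies*
$$c\,M^{n/k}\tau^n\psi_p(\tau)\le d\le C\big(M^{n/k}\tau^n\psi_p(\tau)+\ln2M\big).$$

Part (a) improves the exponent $n/(k+n)$ of [5, Corollary 13] to $n/k$, the rate already known for the pseudo-dimension [10, 13]. The new statement is (b). For large $M$, the cost is of order $M^{n/k}\tau^{n+2}$ when $p=1$, and of order $M^{n/k}\tau^{n+1}/\ln(1/\tau)$ for each fixed $p>1$.

The lower bounds use bumps with wide plateaus, which are constructed in the appendix.

**Lemma 13** *Let $K=\mathrm{Lip}_k(X,M)$ and $0<\alpha,\eta\le1/2$. There are $m\ge c\,\eta^n(M/\alpha)^{n/k}$ and $\Delta$ such that $m\Delta\ge1-\eta$ and $\mathrm{fat}_{K,\Delta}(\alpha)\ge m$.*

**Proof (of Theorem 12)** For (a), use Lemma 13 with $\alpha=4(\gamma+\epsilon)$ and $\eta=1/2$. Then $D_1(K,F)\le\epsilon\le m\Delta(\alpha-\gamma)/2$, and Theorem 5(b) applies with $p=1$ and $\tau=1/2$.

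For the lower bound in (b), use $\alpha=1/2$ and $\eta=\tau/2$. Since $1-\tau\le(1-\tau/2)m\Delta$, Theorem 5(b) applies with $\tau/2$ in place of $\tau$, and $\psi_p(\tau/2)\ge\psi_p(\tau)/8$.

For the upper bound, note that each $t\in K$ has $|\nabla t|\le CM^{1/k}$ almost everywhere. For $k=1$ this follows from the definition. For $k\ge2$, the Taylor polynomial of degree $k-1$ at $x$ is bounded by $C$ on a subcube of side $M^{-1/k}$ containing $x$. Equivalence of norms on polynomials then bounds its gradient.

Partition $X$ into $m=N^n$ equal cubes $S_i$, where $N=\lceil C_1M^{1/k}\tau\rceil$ and $C_1=C_1(n,k)$ is large. Take $Y$ from Part 1 of Lemma 10, with $2\tau$ in place of $\tau$. Let $F=F_{Y/2}$, with $\alpha=1/2$. By Lemma 9, $\mathrm{fat}_F(\gamma)$ obeys the stated bound.

Given $t\in K$, let $\sigma(x)\in\{-1,1\}$ be the sign of $t(x)-1/2$, and put
$$\zeta=\sigma\,\frac{\max(|t-1/2|-\gamma,0)}{1/2-\gamma}.$$
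By Lemma 9 it suffices to find $y\in Y$ with $\|\zeta-\bar y/2\|_p^p\le1-\tau$. We have $|\zeta|\le1$ everywhere, and $|\zeta|\le1/2$ on $U=\{|t-1/2|\le1/4\}$. So $y=0$ works if $U$ has measure at least $2\tau$.

Otherwise, let $\phi$ be $4t-2$ truncated to $[-1,1]$. Off $U$ it equals $\sigma$ and is locally constant. Hence $\|\sigma-\phi\|_1\le2\tau$ and $\int|\nabla\phi|\le CM^{1/k}\tau$. Let $w_i$ be the mean of $\sigma$ on $S_i$. The $L_1$ Poincaré inequality for $\phi$ on each cube gives
$$\|\sigma-\bar w\|_1\le2\|\sigma-\phi\|_1+\frac CN\int|\nabla\phi|\le4\tau+\frac{C'}{C_1}\le\frac18 .$$
Thus $\sum_i|w_i|\ge7m/8$, and some $y\in Y$ has $\sum_i\Gamma(w_i,y_i)\ge2\tau m$.

Since $\zeta$ lies between $0$ and $\sigma$, and $|\bar y/2|\le1/2\le|\sigma-\bar y/2|$, we have $|\zeta-\bar y/2|\le|\sigma-\bar y/2|$. Also $\Gamma(w_i,\cdot)$ is concave and vanishes at zero. Therefore
$$\|\zeta-\bar y/2\|_p^p\le1-\frac1m\sum_i\Gamma(w_i,y_i/2)\le1-\tau.\qquad\square$$

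## 5 Conclusions

Up to absolute constants and an additive logarithm, we have found the strongest lower bound on $\mathrm{fat}_F$ that follows from the approximation error and a given value of the setwise fat-shattering function. For $p>1$, the rate-distortion inequality is asymptotically exact at both ends of the range of errors.

Three questions remain. We do not know the limiting value of $d^*/m$ at a general $\tau$, or its leading constant as $\tau\to0$ when $p=1$. Our bounds need not match when $m\psi_p(\tau)$ is smaller than $\ln m$. Finally, setwise shattering is only one reason why targets can be hard to approximate, and it would be interesting to find a dimension that determines the tradeoff for every individual class $K$.

## Appendix

### Proof of Lemma 3

For $x\ge y$ we have
$$\ln\tfrac12(e^x+e^y)=\max_{0\le b\le1}\big(\tfrac{1+b}2x+\tfrac{1-b}2y-I(b)\big),$$
with the maximum at $b=\tanh((x-y)/2)$. Put $x=\beta g(a)$ and $y=\beta g(-a)$, and maximize over $a$. This gives Part 1.

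By concavity $g(-a)\le-g(a)$, so $\Gamma(b,a)\le b\,g(a)\le b$. Hence $\Lambda_p(\beta)\le\ln\cosh\beta\le\beta^2/2$, and $R_p(\tau)\ge\sup_\beta(\beta\tau-\ln\cosh\beta)=I(\tau)$.

For the lower bound in Part 2, suppose first that $p\le2$. Bernoulli's inequality gives $(1+y)^p\le(1+y)(1+(p-1)y)$ for $|y|\le1$, so $\Gamma(b,a)\ge p(ba-qa^2)$. At $a=b/(b+2q)$ this is at least $b^2/(2b+4q)$, which suffices.

For any $p>1$ and $b<1$, optimizing over $a$ gives
$$1-G_p(b)=\left(\frac{(1+b)^{-1/(p-1)}+(1-b)^{-1/(p-1)}}2\right)^{-(p-1)},$$
while $G_p(1)=1$. This power mean increases with $p$ and is at most the geometric mean $\sqrt{1-b^2}$. So $G_p(b)$ is nonincreasing in $p$ and is at least $b^2/2$. That proves Part 2 for $p\ge2$, where $q\ge1/2$.

Part 3 follows from the definitions, since $G_p(0)=I(0)=0$.

For Part 4, let $\phi(a)=e^{\beta g(a)}+e^{\beta g(-a)}$. Then $\phi(0)=2$, $\phi'(0)=0$ and $\phi''(0)=2\beta p^2(\beta-q)$. By Parts 1 and 3, $\kappa_p\le q$.

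Now let $1<p\le3$ and $\beta=q$. With $\omega(z)=ze^{1-z}$,
$$\phi'(a)=(p-1)\big[\omega((1-a)^p)^q-\omega((1+a)^p)^q\big].$$
For $0\le a<1$ this is nonpositive provided that
$$(1+a)^p-(1-a)^p\le p\ln\frac{1+a}{1-a}.$$
Both sides vanish at zero. Their derivatives are correctly ordered, because
$$(1+a)^{p-1}+(1-a)^{p-1}\le2+2a^2\le\frac2{1-a^2},$$
where the first inequality follows from convexity in $p\in[1,3]$. Thus $\Lambda_p(q)=0$ and $\kappa_p=q$. For $p>3$, monotonicity of $G_p$ gives $\kappa_p\ge\kappa_3=2/3$. $\square$

### Proof of Lemma 8

The realized patterns on a set $B$ form a class of VC dimension at most $d$. By the Sauer–Shelah lemma there are at most $\binom{|B|}{\le d}$ of them. Hence $\Pr_s(B\subset A(s))\le2^{-|B|}\binom m{\le d}$. Expanding $\prod_i(1-\lambda+2\lambda 1_{i\in A(s)})$ gives
$$Z_\lambda(A)=\sum_{B\subset[m]}(2\lambda)^{|B|}(1-\lambda)^{m-|B|}\Pr_s(B\subset A(s))\le\binom m{\le d},$$
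which is Part 1.

For Part 2, put $Q=m/d$ and $W=e+\lambda^2Q$. Part 1 gives $\ln Z_\lambda(A)\le d\ln(eQ)$, which suffices if $Q$ is bounded or $W\ge Q^{1/30}$. So assume from now on that $Q$ exceeds a large absolute constant and that $W<Q^{1/30}$.

The first step is the halving argument of Alon, Hanneke, Holzman and Moran [3]. We repeat it to record the dependence on $Q$.

**Proposition 14** *There is a set $H\subset\{-1,1\}^m$ with $\ln|H|\le Cd\ln^2Q$ such that each $s$ agrees on $A(s)$ with some $h(s)\in H$.*

**Proof** For $V\subset\{-1,1\}^m$, let $N_i(V)$ count the sets $B\subset\{i,\dots,m\}$ on which every pattern is realized by a member of $V$. Let $V^\pm=\{s\in V: i\in A(s),\ s_i=\pm1\}$. Then
$$N_{i+1}(V^+)+N_{i+1}(V^-)\le N_i(V).$$
Indeed, any $B$ counted on the left is counted on the right, and if it is counted twice then $B\cup\{i\}$ is also counted on the right.

Given $s$, start with $V=\{-1,1\}^m$ and scan $i=1,\dots,m$. Guess the sign $\sigma$ that maximizes $N_{i+1}(V^\sigma)$, taking $+$ in a tie. If $i\in A(s)$ and $s_i\ne\sigma$, make a *correction*: set $h_i=-\sigma$ and replace $V$ by $V^{-\sigma}$. Otherwise set $h_i=\sigma$ and keep $V$.

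The count $N_i(V)$ starts at no more than $\binom m{\le d}$, never increases, and is at least halved by each correction. It stays positive because $s\in V$. So there are at most $J=\lceil d\log_2(eQ)\rceil$ corrections. Their positions determine $h$, and hence $|H|\le\binom m{\le J}\le(eQ)^J$. $\square$

For $h\in H$, let $\Omega_h=\{s: h(s)=h,\ |A(s)|\ge m/2\}$. Let $H'$ be the set of $h$ with $\Pr(\Omega_h)\ge\exp(-dQ^{1/5})$. The next proposition shows that, at coarse scales, $H'$ has the packing numbers of an ordinary VC class. Call a set *$\epsilon$-separated* if its members differ pairwise in at least $\epsilon m$ coordinates.

**Proposition 15** *For $Q^{-1/10}\le\epsilon\le10^{-3}$, every $\epsilon$-separated subset of $H'$ has at most $\epsilon^{-5d}$ members.*

**Proof** Let $S$ contain each coordinate independently with probability $\pi=d/(\epsilon^2m)\le1/2$. Call a pattern on $S$ *nearly realized* if it becomes realized after at most $d$ coordinates are deleted. We claim that, for each $h\in H'$, the pattern $h|_S$ is nearly realized with probability at least $3/4$.

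Let $s'$ be a uniform sign vector, let $s$ be a nearest point of $\Omega_h$, and let $\rho$ be their Hamming distance. The bounded differences inequality [6] gives
$$\Pr(\Omega_h)=\Pr(\rho=0)\le\exp(-2(\mathbf E\rho)^2/m),$$
so $\mathbf E\rho\le mQ^{-2/5}$.

The set $U=\{i:s'_i=h_i\}$ is a uniform random subset of $[m]$. Since $s=h$ on $A(s)$, we have $|A(s)\setminus U|\le\rho$. Since $|A(s)|\ge m/2=\mathbf E|U|$, it follows that
$$\mathbf E|U\setminus A(s)|=\mathbf E\big(|U|-|A(s)|+|A(s)\setminus U|\big)\le mQ^{-2/5}.$$
We may generate $S$ by keeping each element of $U$ independently with probability $2\pi$. Then $\mathbf E|S\setminus A(s)|\le2dQ^{-1/5}\le d/4$. The restriction of $h$ to $S\cap A(s)$ is realized by $s$, so Markov's inequality proves the claim.

We finish with Dudley's sampling argument [8]. Let $P\subset H'$ be $\epsilon$-separated, with $|P|\le e^{d/\epsilon}/4$. Two members agree on $S$ with probability at most $e^{-d/\epsilon}$. So for each $h\in P$, the following hold together with probability at least $1/4$:

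- $h|_S$ is nearly realized;
- no other member of $P$ agrees with $h$ on $S$;
- $|S|\le4d/\epsilon^2$.

On a set of this size, the number of nearly realized patterns is at most $2^d\binom{|S|}{\le d}^2\le2^d(4e/\epsilon^2)^{2d}$. Taking expectations gives
$$|P|\le4\cdot2^d(4e/\epsilon^2)^{2d}\le\epsilon^{-5d}.$$
Since $\epsilon^{-5d}+1\le e^{d/\epsilon}/4$, any larger separated set would have a subset contradicting this bound. $\square$

Using Proposition 14 for $u<Q^{-1/10}$, we conclude that for all $0<u\le10^{-3}$, every $u$-separated $P\subset H'$ satisfies
$$\ln|P|\le Cd\ln^2(1/u). \tag{4}$$

Write $\lambda=\tanh\theta$. Since $\lambda\le1/2$, we have $\theta\le2\lambda$ and $\theta^2m\le4dW$. The quantity averaged in $Z_\lambda(A)$ is
$$(\cosh\theta)^{-m}e^{\theta(2|A(s)|-m)}\le(\cosh\theta)^{-m}e^{\theta\langle s,h(s)\rangle}.$$
The vectors $s$ with $|A(s)|<m/2$ contribute at most $1$. By the Cauchy–Schwarz inequality, the sets $\Omega_h$ with $h\notin H'$ contribute at most $|H|\exp(-dQ^{1/5}/2+\theta^2m)\le1$. Hence
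$$Z_\lambda(A)\le2+(\cosh\theta)^{-m}\,\mathbf E_s\max_{h\in H'}e^{\theta\langle s,h\rangle}, \tag{5}$$
where the last term is absent if $H'$ is empty.

Take $\epsilon=10^{-3}W^{-2}$, which is at least $Q^{-1/10}$. By Proposition 15, $H'$ is covered by at most $\epsilon^{-5d}$ Hamming balls of radius $\epsilon m$ centred in $H'$. Fix one ball, and let $\Phi(s)$ be the maximum of $\langle s,h\rangle$ over the members of $H'$ in it.

Dudley's entropy bound [6] states that $\mathbf E\Phi\le C\int_0^\infty\sqrt{\ln\mathcal N(r)}\,dr$, where $\mathcal N(r)$ is the Euclidean covering number of this set at radius $r$. Hamming distance $um$ corresponds to Euclidean distance $2\sqrt{um}$, so (4) gives
$$\mathbf E\Phi\le C\sqrt{md}\int_0^\epsilon\frac{\ln(1/u)}{\sqrt u}\,du\le C'\sqrt{md\epsilon}\,\ln(1/\epsilon).$$
Since $\theta\sqrt{md}\le2d\sqrt W$, this implies $\theta\,\mathbf E\Phi\le Cd$.

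Changing one sign changes $\Phi$ by at most $2$. So the increments of its Doob martingale have the form $a_is_i$, where $a_i$ depends only on $s_1,\dots,s_{i-1}$ and $|a_i|\le1$. Therefore $\mathbf Ee^{\theta\Phi}\le e^{\theta\mathbf E\Phi}(\cosh\theta)^m$. Summing over the balls in (5), we obtain
$$Z_\lambda(A)\le2+\epsilon^{-5d}e^{Cd}\le W^{C'd}.\qquad\square$$

### Proof of Lemma 10

Parts 1 and 2 share a construction. Fix $0<b\le1$, positive integers $N$ and $\ell$ with $N\ell\le m$, and a nonempty set $T\subset\{-1,1\}^m$ of *masks*. Let $a\in[0,1]$ attain $G_p(b)$, and let $J=\lfloor m/(N\ell)\rfloor$. Divide the first $JN\ell$ coordinates into $J$ groups, each made of $N$ blocks of length $\ell$. A member of $Y$ is obtained by choosing one $z\in T$ and at most one block from each group. It equals $az$ on the chosen blocks and zero elsewhere.

If $Y$ shatters $B$, then one of the patterns forces $y_i\ne0$ for all $i\in B$. So $B$ meets at most one block of each group, and $Y$ has at most $2^J|T|$ restrictions to $B$. Hence
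$$\dim Y\le J+\log_2|T|. \tag{6}$$

Call a group *$b$-good* for $(w,z)$ if the mean of $w_iz_i$ over one of its blocks is at least $b$. We have $\Gamma(w_i,az_i)=\Gamma(w_iz_i,a)$, which is affine and nondecreasing in $w_iz_i$. Also $\Gamma(w_i,0)=0$. So if $J'$ groups are $b$-good for $(w,z)$, where $z\in T$, then some $y\in Y$ has
$$\sum_i\Gamma(w_i,y_i)\ge J'\ell\,G_p(b). \tag{7}$$
We choose the masks at random, as in the usual construction of covering codes.

**Part 1.** Put
$$x=q+2^{20}\tau\le2,\qquad j=\lceil1/x\rceil,\qquad b=1/(8j).$$
Then $x/24\le b\le x/8$, and Lemma 3 gives $G_p(b)\ge2^{-12}x$. Let $L\ge1$ be the largest integer with $16^L\le2^{-16}x/\tau$, and put $N=16^L$ and $\ell=j^2L$. Up to absolute constants, $L$ is $\ln(e+q/\tau)$ and $N\ell$ is $1/\psi_p(\tau)$. Fix an absolute constant $C_0$ with $N\ell\le C_0/\psi_p(\tau)$.

Assume first that $m\psi_p(\tau)\ge C_0$. Then $JN\ell\ge m/2$ and $J\le Cm\psi_p(\tau)$.

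Given $w$, round its entries away from zero to multiples of $b$, obtaining $w'\in[-1,1]^m$. There are at most $(16j+1)^m\le(17m)^m$ possibilities for $w'$. Since $\sum_i(1-|w_i'|)\le m/8\le JN\ell/4$, the mean of $|w'_i|$ is at least $1/2$ on at least half of the blocks.

Split such a block into $L$ pieces of length $j^2$. For a piece $E$ and a uniform $z$, the sum $V=\sum_{i\in E}w_i'z_i$ is symmetric and has $\mathbf EV^4\le3(\mathbf EV^2)^2$. By the Paley–Zygmund inequality, with probability at least $3/32>1/16$,
$$V\ge\tfrac12(\mathbf EV^2)^{1/2}\ge\frac1{2j}\sum_{i\in E}|w'_i| .$$
The pieces are independent. So with probability at least $1/N$, the mean of $w_i'z_i$ over the block is at least $1/(4j)=2b$.

A group with $N'$ such blocks is therefore $2b$-good for $(w',z)$ with probability at least $1-e^{-N'/N}\ge N'/(2N)$. The expected number of $2b$-good groups is at least $J/4$, so with probability at least $1/8$ there are at least $J/8$ of them. By a union bound, some set $T$ of at most $\lceil8m\ln(17m)\rceil$ masks contains a successful mask for every $w'$.

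A group that is $2b$-good for $(w',z)$ is $b$-good for $(w,z)$. So the right side of (7) is at least
$$\frac{J\ell\,G_p(b)}8\ge\frac{m\,G_p(b)}{16N}\ge\tau m,$$
and (6) gives the required bound on the dimension.

Now suppose that $m\psi_p(\tau)<C_0$. If $m\psi_p(\tau_1)=C_0$ for some $\tau_1\in(\tau,2^{-20}]$, use the set built for $\tau_1$. If not, continuity gives $m\psi_p(2^{-20})<C_0$, so $m$ is bounded by an absolute constant. Then $Y=[-1,1]^m$ will do, since $\sum_iG_p(|w_i|)\ge\sum_iw_i^2/8\ge m/16$.

**Part 2.** Fix $0<\eta<1/2$, and choose $b$ with $I(b)/G_p(b)\le(1+\eta)\kappa_p$. Put
$$N=\big\lfloor(1-\eta)^2G_p(b)/\tau\big\rfloor,\qquad \ell=\big\lfloor(1-\eta)\ln N/I(b)\big\rfloor .$$
By Stirling's formula, $\ell$ fair signs have mean at least $b$ with probability $P_\ell=e^{-(I(b)+o(1))\ell}$. Thus $NP_\ell\to\infty$ as $\tau\to0$.

For small $\tau$, a fixed sign vector $s$ and a uniform $z$, each group is then $b$-good for $(s,z)$ with probability at least $1-\eta/2$. By Markov's inequality, at least $(1-\eta)J$ groups are $b$-good with probability at least $1/2$. So some set of at most $m+1$ masks serves all $2^m$ sign vectors.

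For large $m$ we have $JN\ell\ge(1-\eta)m$, and the right side of (7) is at least $(1-\eta)^2mG_p(b)/N\ge\tau m$. By (6),
$$\limsup_m\frac{d_0(m,\tau)}m\le\frac1{N\ell}\le(1+o(1))\frac{1+\eta}{(1-\eta)^3}\cdot\frac{\kappa_p\tau}{\ln(1/\tau)} .$$
Since $\eta$ is arbitrary, Part 2 follows.

**Part 3.** Let $\ell$ be a power of $2$, and let $z^1,\dots,z^\ell$ be the rows of a Hadamard matrix of order $\ell$. Define
$$H=\big\{h\in\{-1,1\}^\ell:\ \text{for each } i,\ \ h_i\ne z^i_i\ \text{ or }\ \langle h,z^i\rangle<3\ell^{2/3}\big\}.$$
Suppose $H$ shatters a nonempty set $B$. Choose $i\in B$, and $h\in H$ that agrees with $z^i$ on $B$. Then $2|B|-\ell\le\langle h,z^i\rangle<3\ell^{2/3}$. So $\dim H\le\ell/2+3\ell^{2/3}/2$.

Any $s\in\{-1,1\}^\ell$ has $\sum_i\langle s,z^i\rangle^2=\ell^2$, so the set $E=\{i:\langle s,z^i\rangle\ge\ell^{2/3}\}$ has at most $\ell^{2/3}$ members. Put $h_i=-z^i_i$ for $i\in E$, and $h_i=s_i$ otherwise. For $i\notin E$ we have $\langle h,z^i\rangle<\ell^{2/3}+2|E|\le3\ell^{2/3}$. Thus $h\in H$, and $h$ differs from $s$ in at most $\ell^{2/3}$ places.

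Let $Y$ be the product of $\lfloor m/\ell\rfloor$ copies of $H$ with a full cube on the remaining coordinates. It gains $1-2^p\ell^{-1/3}$ on every sign vector, which exceeds $\tau$ for all large $\ell$. Also
$$\dim Y\le m\big(1/2+3\ell^{-1/3}/2\big)+\ell .$$
Let $m\to\infty$ and then $\ell\to\infty$. $\square$

### Proof of Lemma 13

By mollifying an indicator function, choose a smooth $\phi:\mathbb R^n\to[0,1]$ that is supported in the open unit cube and equals $1$ on the concentric cube of side $1-\eta/n$. That cube has volume at least $1-\eta$. We can arrange that the derivatives of $\phi$ of order $k-1$ have gradients of norm at most $C_2\eta^{-k}$, where $C_2=C_2(n,k)$.

Let $N=\lfloor\eta(M/(C_2\alpha))^{1/k}\rfloor$. If $N=0$, the constant functions $0$ and $1$ prove the lemma with $m=\Delta=1$.

Otherwise, divide $X$ into $m=N^n$ equal cubes, and let $\phi_i$ be the copy of $\phi$ rescaled to the $i$-th cube. The supports are disjoint and $\alpha N^kC_2\eta^{-k}\le M$, so each function $t_s=1/2+\alpha\sum_is_i\phi_i$ belongs to $K$. These functions shatter the $m$ plateaus with margin $\alpha$. The plateaus are translates of one another and have total measure at least $1-\eta$. $\square$
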